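# Flow Approximation Error: Three Affine Layers and Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine normalizing flows are trained by maximum likelihood. Three layers are known to be universal in Wasserstein distance, and three have been claimed to be universal for densities as well. We disprove this claim. In the plane, the densities of three-layer flows are nowhere dense in total variation, even with arbitrary measurable conditioners and arbitrary linear maps between the layers. Three alternating couplings are also nowhere dense in every dimension and for every fixed partition, provided that the ratios between the scales of different coordinates stay bounded in the two outer layers. In each of these settings larger networks cannot remove the likelihood error, and the least depth that is universal in total variation is exactly four. The proof treats the flow as a compatibility problem for conditional distributions, one of which is an exponential family.

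## 1 Introduction

A normalizing flow models a data density $p$ by the image $q=f_\#\varphi$ of a standard Gaussian $\varphi$ under an invertible map $f$. In many widely used architectures, each layer of $f$ scales and shifts some coordinates by amounts that a neural network, the *conditioner*, computes from other coordinates (Dinh et al., 2017; Papamakarios et al., 2017; Kingma & Dhariwal, 2018). For three layers, $f=f_3\circ f_2\circ f_1$, the loss in log-likelihood can be written in two ways:
$$D_{\rm KL}(p\,\|\,q)=D_{\rm KL}\big((f_3^{-1})_\#p\ \big\|\ (f_2\circ f_1)_\#\varphi\big).$$
The second form shows that a good fit requires two descriptions of an intermediate variable to agree. One comes from the data and the other has Gaussian conditionals.

The universality of such flows has been studied mostly in weak metrics. Teshima et al. (2020) prove it for convergence in distribution, with unbounded depth. Draxler et al. (2024) prove convergence in a surrogate of the likelihood as the depth grows. Koehler et al. (2021) show that three alternating couplings are universal in Wasserstein distance, and they pose universality in KL divergence as a harder problem. Gu et al. (2025, Proposition 1) state, with a proof sketch, that three affine autoregressive blocks approximate every continuous density in $L^1(\mathbb R^D)$. They use this statement to motivate an architecture with few blocks.

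The lower bounds of Khemakhem et al. (2021) and Koehler et al. (2021) concern exact representation, or layers of limited size and Lipschitz constant. They do not exclude approximation by three increasingly ill-conditioned layers.

Our starting point is the analysis of VAEs by Shekhovtsov, Schlesinger and Flach (2022). Building on Arnold & Strauss (1991), they show that conditional exponential families describing the same joint distribution constrain each other, whatever networks compute their parameters. They also observe that nearly deterministic models can escape the constraint, and their approximate version excludes such models by assumption. For flows, this degenerate regime is the main difficulty.

This paper extends the compatibility argument to that regime and uses it to show that three affine layers are not universal. We identify a dense class of analytic densities that they cannot approach. It includes densities within any prescribed factor $1\pm\varepsilon$ of the Gaussian itself.

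## 2 Problem Statement

Write points of $\mathbb R^D$ as $(x,y)\in\mathbb R^d\times\mathbb R^m$, with $d,m\ge1$. A *$y$-layer* is a map
$$(x,y)\mapsto\big(x,\ a(x)\odot y+b(x)\big),$$
where $a\colon\mathbb R^d\to(0,\infty)^m$ and $b\colon\mathbb R^d\to\mathbb R^m$ are Borel functions and $\odot$ is the coordinate-wise product. An *$x$-layer* is defined symmetrically. The *aspect ratio* of the layer is $\sup_x\max_{i,j}a_i(x)/a_j(x)$. We write $\varphi$ for the standard Gaussian density in any dimension.

The *approximation error* of a class $\mathcal F$ of densities at a target $p$ is
$$\operatorname{err}(p,\mathcal F)=\inf_{q\in\mathcal F}\operatorname{TV}(p,q).$$
The class is *universal* if this error vanishes for every density $p$. By Pinsker's inequality, both $D_{\rm KL}(p\|q)$ and $D_{\rm KL}(q\|p)$ are at least $2\operatorname{err}(p,\mathcal F)^2$ on $\mathcal F$. A positive error therefore limits both maximum likelihood and variational inference.

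## 3 Theoretical Analysis

**Assumption 1 (Three alternating couplings).** The flow consists of a $y$-layer, an $x$-layer and a $y$-layer. The two $y$-layers have aspect ratio at most $\Lambda<\infty$. We denote the set of resulting densities by $\mathcal F_3(\Lambda)$.

No continuity is assumed. Scales and shifts may be arbitrarily large or small, and the middle layer is unrestricted. For $m=1$ the aspect ratio is always one, so the assumption covers every flow with this order of layers.

**Degenerate flows reach some non-Gaussian targets.** The uniform density on a cube is a limit of densities in $\mathcal F_3(1)$ (Appendix A.2). The approximating flows cut the Gaussian into pieces and move the pieces far apart. A lower bound must allow for such constructions, so it needs a stronger property of the target than being non-Gaussian.

**Generic targets.** The property we use is that values of the log-density at different points satisfy few relations. Call a set *definable* if it is first-order definable without parameters in $(\mathbb R,+,\cdot,<,\exp)$. The *rank* $\operatorname{rk}$ of a finite list of real numbers is the least dimension of a definable set containing it. Informally, it counts the free parameters in the list.

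**Definition 1.** A density $p=e^H$ on $\mathbb R^D$ is *generic* if $H$ is real-analytic and there is a constant $C_0$ such that, for every $N$ and all distinct points $z_1,\dots,z_N$,
$$\operatorname{rk}\big(z_1,\dots,z_N,H(z_1),\dots,H(z_N)\big)\ge N-C_0.\tag{1}$$

**Proposition 1.** Let $\xi_\mu$, $\mu\in\mathbb N^D$, be independent and uniform on $[-1,1]$, and put
$$H_0(z)=\sum_\mu \xi_\mu\,2^{-|\mu|}\prod_j\tanh(z_j)^{\mu_j}.$$
Almost surely, every density of the form $\exp(F+\varepsilon H_0)$, with $F$ a polynomial and $\varepsilon\ne0$, is generic. These densities are dense in total variation.

**Three layers cannot approach a generic target.** The following is our main result.

**Theorem 1.** For all $d,m\ge1$, all $\Lambda<\infty$ and every generic density $p$,
$$\operatorname{err}\big(p,\mathcal F_3(\Lambda)\big)>0.$$
Consequently, $\mathcal F_3(\Lambda)$ is nowhere dense in the space of densities with the total variation metric.

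Appendix A.3 proves the first statement. The second follows because the closure of $\mathcal F_3(\Lambda)$ misses a dense set. Since $H_0$ is bounded, the choice $F(z)=-\|z\|^2/2+\text{const}$ gives the next corollary.

**Corollary 1.** For every $\varepsilon>0$ there is an analytic density $p$ with $|p/\varphi-1|\le\varepsilon$ everywhere and $\inf_{q\in\mathcal F_3(\Lambda)}D_{\rm KL}(p\|q)>0$ for every $\Lambda$.

**Corollary 2.** Let $D=2$. Consider all flows with at most three affine coupling layers and arbitrary invertible affine maps before, between and after them. This class has positive approximation error at every generic density, and it is nowhere dense.

**The bound on the depth is sharp.** The following complement is an elementary variant of the encoding idea of Koehler et al. (2021). We include it only to show sharpness and claim no novelty for it.

**Proposition 2.** For all $d,m\ge1$, four alternating layers of aspect ratio one are universal.

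### 3.1 Cases Analysis

**RealNVP with a fixed partition.** The three-layer flows constructed by Koehler et al. (2021) scale all active coordinates equally, so they have $\Lambda=1$. The same class is thus universal in Wasserstein distance and nowhere dense in total variation. Theorem 1 also covers networks of any size whose log-scales are clamped to a fixed interval.

**Glow in the plane.** By Corollary 2, learned linear layers do not make three couplings universal. By Proposition 2, one more coupling does.

**Affine autoregressive flows.** For $D=2$, an affine autoregressive block is a coupling layer composed with an affine map. Hence three blocks are not universal, for any choice of orderings, and Proposition 1 of Gu et al. (2025) is false as stated. The least universal number of blocks in the plane is four.

## 4 Conclusions

In the settings above, three affine layers have an approximation error on an open dense set of targets. The error comes from the Gaussian conditionals of the first layer together with the affine form of the other two. It does not depend on the capacity of the conditioners, and it survives arbitrarily large or small scale factors. Limits of the result are discussed in Appendix B.

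# Appendix

## A Proofs

The structure $(\mathbb R,+,\cdot,<,\exp)$ is o-minimal (Wilkie, 1996). We use the following standard consequences (van den Dries, 1998, Chapters 4 and 7).

- **(D1)** A definable set of dimension $k$ is a finite union of $C^1$ manifolds of dimension at most $k$.
- **(D2)** Taking the closure of a definable set, or its image under a definable map, does not increase its dimension.
- **(D3)** Deleting entries from a list does not increase its rank. Appending a number increases the rank by at most one. It does not increase the rank if the number lies in a finite set definable with the list as parameters.

### A.1 Proof of Proposition 1

The function $H_0$ is bounded and real-analytic. Fix $N$, a definable set $S\subset\mathbb R^{N(D+1)}$ of dimension less than $N$, and a set $\mathcal I$ of $N$ multi-indices. Condition on the coefficients outside $\mathcal I$.

Consider the open set of lists $(z_i,h_i)_{i\le N}$ on which the matrix $(\tanh(z_i)^\mu)_{i\le N,\,\mu\in\mathcal I}$ is invertible. On this set, the equations $H_0(z_i)=h_i$ determine $(\xi_\mu)_{\mu\in\mathcal I}$ as a smooth function of the list. By (D1), this function maps $S$ to a null set in $\mathbb R^N$.

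There are countably many choices of $(N,S,\mathcal I)$. By polynomial interpolation, any $N$ distinct points give an invertible matrix for some $\mathcal I$. Hence $H_0$ almost surely satisfies (1) with $C_0=0$. By (D3), passing to $F+\varepsilon H_0$ changes the rank by at most one plus the number of coefficients of $F$.

For density, approximate a given target by one that is continuous and positive on a closed ball of radius $R$ and zero outside. Approximate its logarithm on the ball by a polynomial, subtract $\|z/R\|^{2j}$ with $j$ large, add $\varepsilon H_0$ with $\varepsilon$ small, and normalize. ∎

We record two consequences of Definition 1. Genericity is preserved by rotations, again by (D3). Also, $H$ is not a polynomial on any line, since otherwise arbitrarily many equally spaced points on that line would give lists of bounded rank.

### A.2 Proof of Proposition 2 and the example of the cube

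For all large $N$, any density is close in total variation to an equally weighted mixture of uniform laws on $N$ disjoint cubes. To see this, approximate it by a histogram and pack each cell of height $h>0$ with cubes of volume $1/(Nh)$. Put the $o(N)$ missing cubes elsewhere.

Do this for $\varphi$ and for $p$, and pair the cubes. It suffices to realize the homothety from each source cube to its partner. Subdivide the cubes into half-open pieces $X_i\times Y_i\to X_i'\times Y_i'$ so that any two $X_i$ are equal or disjoint, and likewise any two $Y_i'$.

The first layer translates $y$ by a vector depending on $X_i$, so that the $y$-sides of all source pieces become disjoint. The inverse of the fourth layer translates $x$ by a vector depending on $Y_i'$, so that the $x$-sides of all destination pieces become disjoint. The second layer identifies the piece from $y$ and maps $X_i$ onto the translated $X_i'$. The third identifies the piece from $x$ and maps the translated $Y_i$ onto $Y_i'$. All aspect ratios are one. ∎

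These conditioners can be made continuous by changing the flow on a set of arbitrarily small probability.

For the uniform target on $[0,1]^D$, take as source pieces the cubic cells of a histogram close to $\varphi$. Send them to slabs $X_i'\times[0,1]^m$ of matching mass. The $X_i'$ are already disjoint, so the fourth layer is not needed.

### A.3 Proof of Theorem 1

Suppose that $q_n\in\mathcal F_3(\Lambda)$ and $\operatorname{TV}(q_n,p)\to0$. We first rescale the flows so that their local parameters stay bounded (Proposition A.1). We then show that the parameters on the data side do not concentrate on single values (Proposition A.2). Next we extract finite graphs on which compatibility holds exactly (Proposition A.3). On these graphs the exponential family imposes more relations on $H$ than (1) allows.

We omit the index $n$ and pass to subsequences freely. The Lebesgue measure of a set is written $|\cdot|$.

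**Two sides.** Let $P_0$ be the image of $\varphi$ under the first layer, and $P_1$ the image of $p$ under the inverse of the last layer. Both have the form
$$P_\sigma(x,y)=p_\sigma\big(x,\ a_\sigma(x)\odot y+b_\sigma(x)\big)\prod_j a_{\sigma j}(x),\qquad\sigma=0,1,$$
where $\{p_0,p_1\}=\{\varphi,p\}$ and $a_\sigma$ has aspect ratio at most $\Lambda$. Write the middle layer as $T_yx=c(y)\odot x+u(y)$ and put $\Delta(y)=\prod_jc_j(y)$. Then
$$\iint\big|P_0(x,y)-\Delta(y)P_1(T_yx,y)\big|\,dx\,dy\to0.\tag{2}$$
In particular, the two $y$-marginals agree asymptotically. Exchanging the sides and inverting $T_y$ if necessary, we may assume $P_0(\Delta\le1)\ge1/3$. The side with $p_\sigma=p$ is the *target side*, indexed by $*$. The other is the *Gaussian side*.

**Edges.** A *vertex* is a pair $(x,w)\in\mathbb R^d\times(0,\infty)$. An affine map $T$ with positive determinant acts on vertices by $(x,w)\mapsto(Tx,w/\det T)$. This action preserves volume and respects composition.

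An *edge* $(x_0,w_0,y)$ joins the vertex $(x_0,w_0)$ of side 0 to the vertex $(x_1,w_1)=T_y(x_0,w_0)$ of side 1. We call $y$ its *time*. Let $\mathbb P$ and $\mathbb Q$ be Lebesgue measure restricted to $\{w_0<P_0(x_0,y)\}$ and to $\{w_1<P_1(x_1,y)\}$, respectively. Both are probability measures, and $\|\mathbb P-\mathbb Q\|\to0$ by (2). From now on, all events are restricted to edges with $\Delta(y)\le1$.

**Rescaling.** Put $M=2^m$. For an edge define:

- the integer $\kappa(y)\ge0$ for which $\gamma=M^{\kappa(y)}\Delta(y)\in(1/M,1]$;
- the dyadic cube $I_0\ni y$ with $w_0|I_0|\in[1,M)$;
- the dyadic cube $I_1\ni y$ with $|I_1|=M^{-\kappa(y)}|I_0|$, so that $w_1|I_1|=w_0|I_0|/\gamma\in[1,M^2)$;
- the *position* $t_\sigma\in[0,1)^m$ of $y$ in $I_\sigma$, after rescaling $I_\sigma$ to the unit cube.

The *label* of a vertex $(x,w)$ of side $\sigma$, relative to a cube, is $L=(x,\alpha,\beta)$. Here $t\mapsto\alpha\odot t+\beta$ is the map $y\mapsto a_\sigma(x)\odot y+b_\sigma(x)$ written in terms of the position in that cube. Let $\|L\|$ be the largest of the numbers $|x_j|,\alpha_j,1/\alpha_j,|\beta_j|$, and put
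$$A_\sigma(L,t)=p_\sigma(x,\alpha\odot t+\beta)\prod_j\alpha_j.$$
An edge has labels $L_\sigma$ relative to $I_\sigma$, and $A_\sigma(L_\sigma,t_\sigma)=|I_\sigma|P_\sigma(x_\sigma,y)$. So (2) gives
$$\frac{A_0(L_0,t_0)}{\gamma A_1(L_1,t_1)}\to1\quad\text{in }\mathbb P\text{-probability}.\tag{3}$$

The variables $\|L_\sigma\|$ are bounded in probability. Under $\mathbb P$, the point $(x_0,a_0(x_0)\odot y+b_0(x_0))$ has law $p_0$, and $w_0/P_0(x_0,y)$ is uniform on $(0,1)$. Since $w_0|I_0|\in[1,M)$, the variable $\log\prod_j\alpha_j$ is tight. The bound on the aspect ratio makes each $\log\alpha_j$ tight, and then $\beta$ is tight. For side 1, argue under $\mathbb Q$. This is the only use of $\Lambda$.

For $B\ge1$, let $U_\sigma^B(I)$ be the set of vertices with $w|I|\in[1,M^2)$ whose label on side $\sigma$ relative to $I$ has $\|L\|\le B$. Let $\rho^B_\sigma(I)$ be its volume. We drop $B$ when it is fixed. For a given $x$, the number of cubes with $\|L\|\le B$ is bounded in terms of $B$ and $m$. Hence there is a constant $C_B$, independent of $n$, with
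$$\sum_I|I|\,\rho_\sigma(I)\le C_B.\tag{4}$$

A *cell* $\Gamma$ is the set of edges with a given pair $(I_0,I_1)$. Its times form the set
$$E_\Gamma=\{y\in I_1:\ \Delta(y)\le1,\ M^{\kappa(y)}=|I_0|/|I_1|\}.$$
We ignore cells with $|E_\Gamma|=0$. The sets $E_\Gamma$ of different cells with the same $I_\sigma$ are disjoint, so
$$\sum_\Gamma\rho_\sigma(I_\sigma)|E_\Gamma|\le C_B.\tag{5}$$
Since $T_y$ preserves volume, for $S\subset E_\Gamma$ and either $\sigma$,
$$\mathbb P\big(\Gamma,\ \|L_0\|\le B,\ \|L_1\|\le B,\ y\in S\big)\le\rho_\sigma(I_\sigma)|S|.\tag{6}$$

Let $\lambda_\Gamma$ be the uniform law on $E_\Gamma$. A time $y\in E_\Gamma$ is *$B$-spread* if $\lambda_\Gamma(J)\le B\,2^{-(m-1/2)h}$ for every $h\ge0$, where $J\ni y$ is the dyadic cube $h$ generations below $I_1$. An edge is *$B$-tame* if $\|L_0\|,\|L_1\|\le B$ and its time is $B$-spread.

**Proposition A.1.** $\lim_{B\to\infty}\limsup_n\mathbb P(\text{not }B\text{-tame})=0$.

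*Proof.* Fix $B$ and consider only edges with $\|L_0\|,\|L_1\|\le B$. It suffices to show that the probability of a time that is not $B'$-spread tends to zero as $B'\to\infty$, uniformly in $n$.

Let $f_\kappa(J)$ be the fraction of $J$ on which $\Delta\le1$ and $\kappa(y)=\kappa$. In a cell with $|I_0|/|I_1|=M^\kappa$, a time fails to be $B'$-spread exactly when $f_\kappa(J)>B'2^{h/2}f_\kappa(I_1)$ for some $h\ge1$. Let $Z_\kappa(I_1)$ be the set of these times. We claim that, for $B'\ge2$ and every dyadic cube $I$,
$$\sum_\kappa\sum_{I_1\subset I}f_\kappa(I_1)\,|Z_\kappa(I_1)|\le C|I|/B',\tag{7}$$
with an absolute constant $C$.

Fix $\kappa$ and $h$. Let $F_j(y)$ be the value of $f_\kappa$ on the cube containing $y$ that lies $j$ generations below $I$. This is a martingale on $I$. The contribution of $(\kappa,h)$ to (7) is at most
$$\sum_j\int_I F_jF_{j+h}\,\mathbf 1\{F_{j+h}>B'2^{h/2}F_j\}\ \le\ \frac4{B'2^{h/2}}\sum_j\int_I(F_{j+h}-F_j)^2\ \le\ \frac{4h}{B'2^{h/2}}f_\kappa(I)|I|.$$
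The last step uses the orthogonality of martingale increments. Summing over $\kappa$ and $h$ proves (7).

Put $S(J)=\sum_{I\supset J}\rho_0(I)$, which is finite by (4), and let $\eta>0$. By (6) with $\sigma=1$, the cells with $f_\kappa(I_1)S(I_1)<\eta\rho_0(I_0)$ contribute at most
$$\eta\sum_{I_1}\rho_1(I_1)|I_1|\sum_{I_0\supset I_1}\frac{\rho_0(I_0)}{S(I_1)}\le\eta C_B.$$
By (6) with $\sigma=0$, the failing times in the other cells contribute at most
$$\frac1\eta\sum_{\kappa,I_1}S(I_1)f_\kappa(I_1)|Z_\kappa(I_1)|\ \le\ \frac{C}{\eta B'}\sum_I\rho_0(I)|I|\ \le\ \frac{CC_B}{\eta B'}.$$
Here we expanded $S$ and applied (7). Take $\eta=B'^{-1/2}$. ∎

Let $\mathcal M_B$ be the set of measures on $[0,1]^m$ of mass at most one that give every open ball of radius $s$ mass at most $C_mBs^{m-1/2}$. For a suitable constant $C_m$, the law of $t_1$ under $\lambda_\Gamma$, restricted to $B$-spread times, belongs to $\mathcal M_B$. The set $\mathcal M_B$ is weakly compact. Its members vanish on the zero set of every nonzero real-analytic function on $\mathbb R^m$, since such a set has Hausdorff dimension at most $m-1$.

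Call a $B$-tame edge *$(\delta,\eta)$-heavy* if the vertices in $U_*(I_*)$ with label within distance $\delta$ of $L_*$ have volume at least $\eta\rho_*(I_*)$.

**Proposition A.2.** For all $B$ and $\eta>0$, $\ \lim_{\delta\to0}\limsup_n\mathbb P((\delta,\eta)\text{-heavy})=0$.

*Proof.* Otherwise there are $\varepsilon>0$ and $\delta_n\to0$ such that, along a subsequence, $(\delta_n,\eta)$-heavy edges have probability at least $2\varepsilon$. The cells in which they have conditional probability at least $\varepsilon$ then have total probability at least $\varepsilon$.

*Choice of a cell.* Among these cells we can choose $\Gamma=\Gamma_n$, with conditional law $\mathbb P_\Gamma$, such that:

- (a) $|\mathbb P-\mathbb Q|(\Gamma)=o(\mathbb P(\Gamma))$, and (3) holds in $\mathbb P_\Gamma$-probability;
- (b) $\lim_{B'\to\infty}\limsup_n\mathbb P_\Gamma(\text{not }B'\text{-tame})=0$;
- (c) $\rho_\sigma^{B'}(I_\sigma)|E_\Gamma|=O(\mathbb P(\Gamma))$ for each $B'$ and $\sigma$.

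By Markov's inequality, (a) excludes cells of total probability $o(1)$. For (b), choose $B_j\uparrow\infty$ with $\limsup_n\mathbb P(\text{not }B_j\text{-tame})<4^{-j}\varepsilon/4$, and exclude the cells where this event has conditional probability above $2^{-j}$. They have probability at most $2^{-j}\varepsilon/4$ for large $n$. By (5), imposing (c) for $B_j$ with a large enough constant also excludes at most $2^{-j}\varepsilon/4$. Impose these conditions for $1\le j\le j(n)$, where $j(n)\to\infty$ slowly. The total excluded probability is at most $\varepsilon/2+o(1)$.

*The limit.* Let $\lambda$ be the law of $\tau=(t_0,t_1,\gamma)$ under $\lambda_\Gamma$. Let $\nu_\sigma$ be the image of the measure $\frac{|E_\Gamma|}{|I_\sigma|\mathbb P(\Gamma)}\,dx$ under the map from $x$ to its label relative to $I_\sigma$. Let $\psi(A)$ be the length of $[1,M)\cap(0,A)$. Integrating out $w$ gives
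$$(\tau,L_0)\sim\psi(A_0)\,\nu_0(dL)\lambda(d\tau),\qquad(\tau,L_1)\sim\gamma^{-1}\psi(\gamma A_1)\,\nu_1(dL)\lambda(d\tau).\tag{8}$$
The first formula holds under $\mathbb P_\Gamma$, and the second under $\mathbb Q|_\Gamma/\mathbb P(\Gamma)$.

By (b) and (c), we may assume that $\lambda$ and the $\mathbb P_\Gamma$-law of $(\tau,L_0,L_1)$ converge weakly, and that the $\nu_\sigma$ converge vaguely to locally finite measures. Within a cell, $t_0=st_1+t^\circ$, and we may assume that $s\in[0,1]$ and $t^\circ$ converge too. We keep the same notation for the limits.

Testing against compactly supported continuous functions and using (a), we see that both formulas (8) hold for the limit law. Also $A_0=\gamma A_1>1$ almost surely. By (b), (c) and (6), the law of $t_1$ is, up to arbitrarily small mass, dominated by a multiple of a member of some $\mathcal M_{B'}$. It therefore vanishes on analytic zero sets.

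*Masses of atoms.* The *profile* of a label $L$ is the analytic function $\Phi_\sigma^L(t_1)=A_\sigma(L,t_\sigma)$ of $t_1\in\mathbb R^m$. Let $\pi_\sigma$ be the $\nu_\sigma$-mass of the labels with the same profile as $L_\sigma$.

Restrict $\lambda$ to the set where the density of $\tau$ with respect to $\lambda$ is positive. This leaves (8) unchanged. Two different profiles now agree only for a $\lambda$-null set of $\tau$. Fubini's theorem for $\lambda\otimes\nu_\sigma\otimes\nu_\sigma$ and (8) then give, almost surely,
$$\nu_\sigma\{L:\Phi_\sigma^L(t_1)=\Phi_\sigma^{L_\sigma}(t_1)\}=\pi_\sigma.$$
The pairs $(\tau,A_0)$ and $(\tau,\gamma A_1)$ have the same law. Compare their conditional atoms given $\tau$ in (8), and divide by $\psi>0$. This gives $\pi_0=\pi_1/\gamma<\infty$, and hence
$$\pi_0\,\Phi_0^{L_0}(t_1)=\pi_1\,\Phi_1^{L_1}(t_1)\quad\text{almost surely}.\tag{9}$$

Before the limit, (6) gives $\nu_*\{\|L\|\le B\}\ge\varepsilon/M^2$. So with probability at least $\varepsilon$, the $\delta_n$-ball around $L_*$ has $\nu_*$-mass at least $\eta\varepsilon/M^2$. By the Skorokhod representation and the portmanteau theorem, the limit label $L_*$ is an atom of $\nu_*$ with probability at least $\varepsilon$. On this event $\pi_0,\pi_1>0$.

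Only countably many profiles have positive mass. Thus (9) holds for one fixed pair of profiles on a set of $t_1$ of positive probability, and by analyticity it holds identically.

If the target side is side 1, or if $s>0$, the logarithm of the target profile is not a polynomial, whereas that of the Gaussian profile is. In the remaining case the target profile is constant and the Gaussian profile is not. Both cases are contradictions. ∎

Points of $\mathbb R^m$ are in *general position* if any two differ in every coordinate and the values at any $2m+1$ of them determine a function in
$$\mathcal S=\operatorname{span}\{1,\ t_j,\ t_j^2:\ 1\le j\le m\}.$$
Here $t_j$ denotes a coordinate, so $\mathcal S$ is spanned by the constants and the sufficient statistics of diagonal Gaussians. General position means that finitely many nonzero polynomials in the points do not vanish.

**Proposition A.3.** Let $r\ge2m+1$. Along a subsequence there are a fixed number $K$ and times $y_1,\dots,y_K$, depending on $n$, whose triples $\tau$ converge to limits $(t_{0i},t_{1i},\gamma_i)$, with the following property. For every finite set $\mathcal L$ of labels, every subsequence has a further subsequence that yields a nonempty finite bipartite graph, with labelled vertices and edges marked by indices $i\le K$, such that:

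1. Each edge at a vertex of side $\sigma$ is one of $r$ edges at that vertex whose positions $t_{\sigma i}$ are in general position.
2. $A_0(L_0,t_{0i})=\gamma_iA_1(L_1,t_{1i})$ on every edge marked $i$.
3. No target vertex has its label in $\mathcal L$.
4. The $x$-components of the labels are limits of fixed rational functions, with integer coefficients, of $(c(y_i),u(y_i))_{i\le K}$ and one further point of $\mathbb R^d$ depending on $n$.

*Proof. Good edges.* Fix $B$ such that $B$-tame edges have probability at least $1/4$ for large $n$. By (5) and (6), the tame edges in cells with $\rho_1(I_1)>C_1\rho_0(I_0)$ have probability at most $C_B/C_1$. Choose $C_1\ge1$ to make this at most $1/20$. By Proposition A.2, choose $\delta_j>0$ such that $(\delta_j,1/j)$-heavy edges have probability below $2^{-j}/20$ for large $n$.

Call a tame edge *good* if $\rho_1(I_1)\le C_1\rho_0(I_0)$, the ratio (3) is within $\varepsilon_n$ of one, and the edge is not $(\delta_j,1/j)$-heavy for any $1\le j\le j(n)$. If $\varepsilon_n\to0$ and $j(n)\to\infty$ slowly enough, good edges have probability at least $1/8$.

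Put $\theta=1/(8C_B)$. By (4), there is a cube $I$ with $\rho=\rho_0(I)>0$ such that the good edges with $I_0=I$ have measure at least $\theta\rho|I|$. Keep only these edges, and let $v(y)$ be the volume of those at time $y$. Then $v\le\rho$, and the mean of $v$ over $I$ is at least $\theta\rho$.

*Choice of times.* Fix an integer $k>16(1+C_1)r/\theta$. Partition $I$ into the sets $E_\Gamma$ with $I_0=I$ and the remainder. Independently $k$ times, choose a part with probability proportional to its volume and draw a *group* of $k$ independent uniform times from it. Each of the $k^2$ times is uniform on $I$. Discard those with $v=0$. The retained times are $B$-spread.

For a nonzero polynomial $\Pi$ in $l$ points, Fubini's theorem gives $\mu^{\otimes l}\{\Pi=0\}=0$ for every $\mu\in\mathcal M_B$. By weak compactness,
$$\sup_{\mu\in\mathcal M_B}\mu^{\otimes l}\{|\Pi|\le\delta\}\to0\quad\text{as }\delta\to0.$$
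This applies to the positions $t_1$ of the retained times in one group. The positions $t_0$ of times from different groups are independent and uniform.

Hence there is $\delta>0$, independent of $n$, such that with probability at least $1-\theta/2$ all polynomials expressing general position exceed $\delta$ in absolute value, for both kinds of tuples. Since $v\le\rho$, some outcome has this property and also $\sum_iv(y_i)\ge\theta k^2\rho/2$. Fix such an outcome. Pass to a subsequence on which the retained indices are constant and their triples $\tau$ converge. These choices do not depend on $\mathcal L$.

*Avoiding $\mathcal L$.* Take an integer $j>4C_1\,\#\mathcal L/\theta$, and remove the good edges whose target label is within $\delta_j/2$ of $\mathcal L$. All kept edges at time $y_i$ lie in one cell, and for large $n$ none is $(\delta_j,1/j)$-heavy. So each element of $\mathcal L$ removes volume at most $C_1\rho/j$ at each time. The remaining volume, summed over the times, is at least $\theta k^2\rho/4$.

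*A finite family of affine maps.* Write $c_i=c(y_i)$ and $u_i=u(y_i)$. Let $\mathcal T$ be the set of pairs $\ell=(\zeta,\chi)$, where $\zeta\in\{0,1\}^K$ and $\chi$ is an array of bits indexed by $\{1,\dots,K\}\times\{0,1\}^K$. With coordinate-wise operations and $c^\zeta=\prod_ic_i^{\zeta_i}$, put
$$W_\ell(x)=c^\zeta\Big(x+\sum_{i,\zeta'}\chi_{i,\zeta'}\frac{u_i}{c_i\,c^{\zeta'}}\Big).$$
If $\zeta_i=\chi_{i,\zeta}=0$, let $\ell+i$ be obtained by setting both bits to one. Direct substitution gives $T_{y_i}W_\ell=W_{\ell+i}$. For each $i$, the map $\ell\mapsto\ell+i$ is injective and is defined on a quarter of $\mathcal T$.

For $\omega\in\mathbb R^d\times(0,\infty)$, form the following graph.

- Side 0 consists of the $\ell$ with $W_\ell\omega\in U_0(I)$.
- Side 1 consists of the pairs $(\ell,g)$, where $g$ is a group with a retained time, $I_1^g$ is its cube, and $W_\ell\omega\in U_1(I_1^g)$.
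- For $y_i$ in group $g$, an edge marked $i$ joins $\ell$ to $(\ell+i,g)$ if $\ell+i$ is defined and $(W_\ell\omega,y_i)$ is a remaining good edge.

Let $N_0$, $N_1$ and $N_E$ count its vertices on each side and its edges. Each $W_\ell$ preserves the volume of sets of vertices, so
$$\int N_0\,d\omega=\#\mathcal T\rho,\qquad\int N_1\,d\omega\le\#\mathcal T\,kC_1\rho,\qquad\int N_E\,d\omega\ge\#\mathcal T\,\theta k^2\rho/16.$$
By the choice of $k$, some $\omega$ has $N_E>rkN_0+rN_1$.

Repeatedly delete vertices of side 0 that have edges in fewer than $r$ groups, and vertices of side 1 that have fewer than $r$ edges. This removes at most $rkN_0+rN_1$ edges, so a nonempty graph remains. Distinct edges at a vertex have distinct marks.

There are finitely many possible graphs, and the labels lie in a compact set. Pass to a subsequence on which the graph is constant and the labels converge. The choice of times gives property 1, goodness gives property 2, the removal step gives property 3, and the formula for $W_\ell$ gives property 4. ∎

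**Completion of the proof.** Take $r=1+2(d+2m)(2m+1)$ and fix the $K$ times of Proposition A.3. Each edge of a graph has a *data point* $z=(x,\alpha\odot t_{*i}+\beta)\in\mathbb R^D$, computed from its target label.

*Many data points.* For any $R$, construct $R$ graphs successively along nested subsequences. At each step, let $\mathcal L$ consist of the labels that produce previously obtained data points at two positions $t_{*i},t_{*i'}$ differing in every coordinate. Two such data points determine the label, so $\mathcal L$ is finite.

At a target vertex of the new graph, $r$ edges in general position have $r$ distinct data points. At most one of these was obtained before. The set $V$ of all data points therefore has size
$$N\ge(r-1)R.$$

We now bound the rank in (1) by building a list. Start with the $(2m+1)K$ numbers $t_{0i},t_{1i},\gamma_i$ and the $x$-components of all labels. By property 4, these components jointly lie in the closure of the image of a definable map of $2dK+dR$ variables. By (D2), they add at most $2dK+dN/(r-1)$ to the rank.

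*Target labels.* Visit the target vertices in any order, appending $(\alpha,\beta)$ and the data points of their edges. At each vertex consider $r$ edges in general position. If two of their data points are already listed, the rank does not increase. Otherwise it increases by at most $2m$, and at least $r-1$ new data points are listed. The total increase is at most $2mN/(r-1)$.

*Values of $H$.* Choose an edge whose data point is not yet covered, and call that point a *pivot*. Extend the edge to a set of $2m+1$ edges in general position at its Gaussian vertex, and declare their data points covered. Repeat until $V$ is covered. This produces at least $N/(2m+1)$ pivots. The set chosen for a pivot involves no later pivot.

Append $H(z)$ for every $z\in V$ that is not a pivot. This adds at most $N-N/(2m+1)$ to the rank. We claim that the pivot values can then be appended, in order, without increasing it.

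Let $z$ be the next pivot, and let $(x,\alpha,\beta)$ be the label of its Gaussian vertex. The function
$$t\mapsto\varphi(\alpha\odot t+\beta)\prod_j\alpha_j$$
is a diagonal Gaussian density, so its logarithm lies in $\mathcal S$. By property 2, at the position of a chosen edge with data point $z'$ and target scale $\alpha'$, this logarithm equals
$$H(z')+\sum_j\log\alpha_j'\pm\log\gamma_i-\log\varphi(x).$$
The sign depends only on which side is the target. Everything here is definable from the list, except $H(z')$ when $z'=z$.

By general position, the logarithm is therefore $Q_0+H(z)Q_1$, where $Q_0,Q_1\in\mathcal S$ are definable from the list and $Q_1\ne0$. The set of real $h$ for which $\exp(Q_0+hQ_1)$ is a diagonal Gaussian density is definable from the list. It has at most two elements, because
$$h\mapsto\int_{\mathbb R^m}\exp(Q_0+hQ_1)\,dt$$
is strictly convex where it is finite. This set contains $H(z)$, so (D3) proves the claim.

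Combining these bounds with (1) gives
$$N-C_0\ \le\ (2d+2m+1)K+\frac{(d+2m)N}{r-1}+N-\frac N{2m+1}.$$
By the choice of $r$, this means
$$N\le2(2m+1)\big(C_0+(2d+2m+1)K\big).$$
The right side does not depend on $R$, while $N\ge(r-1)R$. This contradiction proves Theorem 1. ∎

### A.4 Proof of Corollary 2

For a direction $e$ in the plane, an *$e$-layer* maps each line parallel to $e$ onto itself by an increasing affine map. Conjugation by an affine map only changes the direction. So the flow can be written as $f_3f_2f_1f_0$, where $f_0$ is affine and $f_i$ is an $e_i$-layer for $i=1,2,3$. By merging parallel neighbours and inserting identities, we may assume that neither $e_1$ nor $e_3$ is parallel to $e_2$.

Rotate the data space so that $e_3$ is vertical. Conjugate $f_1$ and $f_2$ by the vertical shear that makes $e_2$ horizontal, absorbing the extra factors in $f_3$ and $f_0$. Then conjugate $f_1$ by the horizontal shear that makes its direction vertical, absorbing the extra factors in $f_2$ and $f_0$.

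The Gaussian $(f_0)_\#\varphi$ is the image of $\varphi$ under an affine $y$-layer followed by an increasing affine map of $x$. The former merges with $f_1$. The latter can be moved past $f_1$ by changing its conditioners, and then merges with $f_2$. Thus every density in the class is a rotation of a member of $\mathcal F_3(1)$.

Suppose such densities converge to a generic $p$. Along a subsequence the rotations converge. Rotations act continuously and isometrically on $L^1$, so a rotation of $p$ lies in the closure of $\mathcal F_3(1)$. That density is generic, which contradicts Theorem 1. Nowhere density follows from Proposition 1. ∎

## B Discussion

Huang et al. (2020) observed that a Gaussian VAE can be written as two affine couplings on an augmented space. In the compatibility argument of Arnold & Strauss (1991) and Shekhovtsov et al. (2022), two conditionals are compared on a product grid, where finitely many sufficient statistics force linear relations. A third layer destroys the grid, and Proposition A.3 supplies its replacement.

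Several ingredients are adapted from elsewhere. The extra coordinate $w$ is the volume-preserving extension of Maharam (1964). The family $W_\ell$ is a simple version of the Følner construction for the solvable group of coordinate-wise affine maps. Definition 1 is modelled on the strongly transcendental functions of Le Gal (2010).

The proof uses compactness and gives no numerical value for the error. Its hard targets come from a random construction. For $m\ge2$ we need the bound on the aspect ratio, because otherwise cubes become rectangles of unrelated shapes and the martingale estimate (7) no longer applies. We make no claim about unbounded aspect ratios when $m\ge2$, or about changing partitions and fully autoregressive blocks when $D\ge3$. In the plane none of these restrictions arises.
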